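# A Tight Iteration Bound for the Inexact Infeasible Path-Following Method with the Standard Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of iterations of the inexact infeasible path-following (IIPF) algorithm for linear optimization, and of the textbook algorithm with exact Newton directions which it contains. The algorithm works in the wide neighbourhood with fixed parameter ranges, and the error of the linear solver is confined to the complementarity equation. Suppose that the problem has $n$ variables and that the starting point $x^0=s^0=\zeta e$ dominates an optimal solution. We prove that $O(n\log(1/\epsilon))$ iterations reduce the complementarity gap by the factor $\epsilon$. The previous bound for the same algorithm was $O(n^2\log(1/\epsilon))$.

We also construct linear programs which require $\Omega(n\log(1/\epsilon))$ iterations, for all large $n$ and $4\log n\le\log(1/\epsilon)\le 2^{c\sqrt n}$, where $c>0$ is a constant. This lower bound holds with exact directions, for every rule that selects an acceptable common primal and dual step length, and also from a feasible starting point. In this range of $\epsilon$ the classical bound for the feasible long-step method is therefore tight as well.

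**Keywords:** Infeasible Interior Point Methods, Inexact Newton Directions, Wide Neighbourhood, Iteration Complexity, Lower Bounds.

## 1 Introduction

We consider a linear program and its dual,

$$
\begin{array}{llcll}
\min & c^Tx & \qquad & \max & b^Ty\\
\text{s.t.} & Ax=b,\ x\ge0; & & \text{s.t.} & A^Ty+s=c,\ s\ge0,
\end{array}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. We assume that an optimal solution $(x^*,y^*,s^*)$ exists. We write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$ and $\mu=x^Ts/n$. The vector of ones is $e$, and $\log$ is the natural logarithm.

An infeasible path-following method keeps $x$ and $s$ positive, but its iterates need not satisfy the linear equations. It moves along a solution of

$$
\begin{bmatrix}A&0&0\\0&A^T&I\\S&0&X\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\\ \Delta s\end{bmatrix}
=\begin{bmatrix}b-Ax\\ c-A^Ty-s\\ \sigma\mu e-XSe+r\end{bmatrix}.\tag{1}
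$$

Here $\sigma$ is the centering parameter, and $r=0$ gives the exact Newton direction. Al-Jeiroudi and Gondzio [2] compute the direction by conjugate gradients with a basis preconditioner. They show that the whole error can be moved to the last block of (1), and they stop the solver when

$$
\|r\|_\infty\le\eta\mu.\tag{2}
$$

Their IIPF algorithm then takes the longest step which stays in a wide neighbourhood of the central path and decreases $\mu$ sufficiently. For $r=0$ it is Algorithm IPF of Wright [22, Chapter 6]. Polynomial bounds for such methods are usually stated for the *standard starting point*

$$
x^0=s^0=\zeta e,\qquad \zeta\ge\|(x^*,s^*)\|_\infty.\tag{3}
$$

Let $T=\log(1/\epsilon)$, where $\epsilon$ is the required relative reduction of $\mu$. Kojima, Megiddo and Mizuno [10] proved global convergence of an infeasible method of this type. Zhang [26] and Mizuno [13] obtained the bound $O(n^2T)$. The same order appears in [22], in the inexact analyses [2, 5, 12, 15], and for the Nesterov–Todd direction on symmetric cones [19]. Smaller bounds have been obtained by changing the method:

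- narrow neighbourhoods and centering steps give $O(nT)$ [13, 18, 20];
- arc searches give $O(nT)$ with exact directions [24] and $O(n^{3/2}T)$ with inexact ones [8], and $O(\sqrt nT)$ is reported for the variant in [23];
- the self-dual embedding [25] replaces the problem by a feasible one and gives $O(\sqrt nT)$.

From a feasible starting point, the long-step method needs $O(nT)$ iterations [11, 14], also with suitably inexact directions [7]. This is worse than the $O(\sqrt nT)$ bound for short steps, which Ai and Zhang [1] recover in a wide neighbourhood by modifying the direction. Todd and Ye [21] showed that a constant reduction of the gap can take $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [6] obtained a lower bound of order $\sqrt n$, up to logarithms, for methods that follow the central path closely. Allamigeon, Benchimol, Gaubert and Joswig [3] obtained exponentially many iterations when $T$ is exponentially large. None of these lower bounds exceeds the order $\sqrt nT$. To our knowledge, the complexity of Algorithms IPF and IIPF was therefore open between the orders $\sqrt nT$ and $n^2T$.

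We show that the answer is $nT$. For fixed parameter ranges and the starting point (3), the unmodified IIPF algorithm stops after $O(nT)$ iterations. For large $n$ and $4\log n\le T\le2^{c\sqrt n}$, it needs $\Omega(nT)$ iterations in the worst case, and so do Algorithm IPF and the feasible long-step method. Thus neither infeasibility nor the error (2) changes the order of the worst case, while long steps can be slower than short steps by a factor of order $\sqrt n$.

Both proofs consider the whole run. The earlier analyses bound the squared scaled length of each direction by $O(n^2)$. We show that a long direction increases the bounded quantity $(x-x^*)^T(s-s^*)/\mu$, so the squared length is $O(n)$ in a suitable average. For the lower bound we show that the logarithm of any single variable has, in effect, quadratic variation $O(T)$. We then construct a problem in which one variable must oscillate about $\sqrt nT$ times.

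Section 2 states the algorithm and estimates its step length. Section 3 proves the upper bound, examines other starting points, and treats quadratic and semidefinite problems. Section 4 proves the lower bound, and Section 5 concludes.

## 2 The IIPF algorithm and its step length

We write $x(\alpha)=x^k+\alpha\Delta x^k$, define $y(\alpha)$ and $s(\alpha)$ in the same way, and put $\mu(\alpha)=x(\alpha)^Ts(\alpha)/n$.

**IIPF Algorithm** [2].

1. Fix $\gamma\in(0,1)$, $\beta\ge1$, $\delta\in(0,0.01]$ and $\epsilon\in(0,1)$. Take $(x^0,y^0,s^0)$ with $(x^0,s^0)>0$ and $x_i^0s_i^0\ge\gamma\mu_0$ for all $i$. Set $\nu_0=1$.

2. For $k=0,1,\dots$, as long as $\mu_k\ge\epsilon\mu_0$:

   - Select $\sigma_k$ and $\eta_k\ge0$ with
   $$(1-\gamma)\sigma_k-(1+\gamma)\eta_k\ge\delta,\qquad \sigma_k+\eta_k\le0.99-\delta,\tag{4}$$
   and compute any direction satisfying (1) and (2).

   - Call $\alpha\in(0,1]$ *acceptable* if
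   $$(x(\alpha),s(\alpha))>0,\qquad x_i(\alpha)s_i(\alpha)\ge\gamma\mu(\alpha)\ \text{ for all } i,\tag{5}$$
   $$(1-\alpha)\nu_k\le\beta\mu(\alpha)/\mu_0,\tag{6}$$
   $$\mu(\alpha)\le(1-0.01\alpha)\mu_k.\tag{7}$$

   - Take the largest acceptable step $\alpha_k$, and set $\nu_{k+1}=(1-\alpha_k)\nu_k$.

Conditions (4) are those of [2, Theorem 4.5], written with a single margin $\delta$. In [2] the vector $r$ is supported on the basic variables, which we do not require. If the supremum of the acceptable steps is not attained, the limit point has $\mu=\nu=0$. It is then optimal, and the algorithm stops.

By the first two rows of (1), the residuals of the linear equations at iteration $k$ are $\nu_k$ times the initial ones. Hence (5) and (6) describe the usual neighbourhood $\mathcal N_{-\infty}(\gamma,\beta)$, and

$$
\nu_k\mu_0\le\beta\mu_k.\tag{8}
$$

We omit the index $k$ when a single iteration is considered. Define

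$$
w_i=\frac{x_is_i}{\mu},\qquad \tau_i=\sigma+\frac{r_i}{\mu},\qquad \bar\tau=\frac1n\sum_i\tau_i .
$$

Then $w_i\ge\gamma$ and $\sum_iw_i=n$. By (2) and (4), $\delta\le\tau_i\le1$. The last row of (1) gives

$$
\begin{aligned}
x_i(\alpha)s_i(\alpha)&=(1-\alpha)x_is_i+\alpha\tau_i\mu+\alpha^2\Delta x_i\Delta s_i,\\
\mu(\alpha)&=(1-\alpha)\mu+\alpha\bar\tau\mu+\alpha^2\Delta x^T\Delta s/n .
\end{aligned}\tag{9}
$$

From a feasible start we have $\Delta x^T\Delta s=0$, so (6) holds automatically.

With $D=X^{1/2}S^{-1/2}$, we measure the direction by

$$
E=\frac{\|D^{-1}\Delta x\|^2+\|D\Delta s\|^2}{\mu}.
$$

The next two lemmas are the usual estimates of [2, 22], except that $E$ is not replaced by an upper bound.

**Lemma 2.1.** *At every iteration,*
$$
E\le\frac{2n}{\gamma}-\frac{2\Delta x^T\Delta s}{\mu},\qquad \Delta x^T\Delta s\le\frac{n\mu}{2\gamma}.
$$

*Proof.* Multiplying the last row of (1) by $(XS)^{-1/2}$ gives

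$$
\|D^{-1}\Delta x+D\Delta s\|^2=\mu\sum_i\frac{(\tau_i-w_i)^2}{w_i}\le\mu\sum_i\Big(\frac1{w_i}+w_i\Big)\le\frac{2n\mu}{\gamma}.\tag{10}
$$

The left side equals $E\mu+2\Delta x^T\Delta s$, and it is at least $4\Delta x^T\Delta s$. □

**Lemma 2.2.** *Every $\alpha\in(0,1]$ with $\alpha E\le\delta$ is acceptable. Consequently $\alpha_k=1$ or $\alpha_kE_k\ge\delta$.*

*Proof.* Both $|\Delta x_i\Delta s_i|$ and $|\Delta x^T\Delta s|$ are at most $E\mu/2$. From (4) and (9),

$$
\begin{aligned}
x_i(\alpha)s_i(\alpha)-\gamma\mu(\alpha)&\ge\alpha\mu\,[\sigma-\eta-\gamma(\sigma+\eta)-\alpha E]\ge0,\\
\mu(\alpha)-(1-\alpha)\mu&\ge\alpha\mu\,[\delta-\alpha E/2]>0,\\
(1-0.01\alpha)\mu-\mu(\alpha)&\ge\alpha\mu\,[0.99-\sigma-\eta-\alpha E/2]>0.
\end{aligned}
$$

The second line and (8) give (6), and the third gives (7). The first two lines show that all products stay positive along the step. Hence $x(\alpha)$ and $s(\alpha)$ stay positive, and (5) holds. □

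## 3 Convergence of the IIPF algorithm

Lemmas 3.1 and 3.2 describe the change and the range of a potential function. Theorem 3.3 combines them with Lemma 2.2 to bound the number of iterations.

Fix an optimal solution and define

$$
\Phi_k=(x^k-x^*)^T(s^k-s^*),\qquad \Lambda=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{\mu_0}.
$$

Since $(x^*)^Ts^*=0$, we have $\Phi_0=(n-\Lambda)\mu_0$. A feasible starting point has $\Lambda=n$. If $x^0=s^0=\zeta e$, then $\Lambda=e^T(x^*+s^*)/\zeta$. By complementarity, (3) therefore implies $\Lambda\le n$.

We use only one property of the linear equations. If $(x,y,s)$ and $(x',y',s')$ have the same residuals, then

$$
(x-x')^T(s-s')\ge0.\tag{11}
$$

For a linear program equality holds, because $x-x'\in\ker A$ and $s-s'\in\operatorname{range}A^T$.

**Lemma 3.1.** *At every iteration,*
$$
\Phi_{k+1}\ge(1-\alpha_k)\Phi_k-\alpha_k(1-\alpha_k)(\Delta x^k)^T\Delta s^k .
$$

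*Proof.* Put $p=x^k-x^*$ and $q=s^k-s^*$. Expanding both sides verifies the identity

$$
(p+\alpha\Delta x)^T(q+\alpha\Delta s)=(1-\alpha)p^Tq+\alpha(p+\Delta x)^T(q+\Delta s)-\alpha(1-\alpha)\Delta x^T\Delta s .
$$

The full step satisfies the linear equations exactly, as does the optimal solution. By (11), the middle term on the right is nonnegative. □

The error $r$ does not appear in this lemma, because it was moved to the last row of (1).

**Lemma 3.2.** *Let $F=2\beta(\Lambda+n/\gamma)$. Then $-F\mu_k\le\Phi_k\le n\mu_k$ for all $k$.*

*Proof.* We have $\Phi_k=n\mu_k-G$, where $G=(x^*)^Ts^k+(s^*)^Tx^k\ge0$. This proves the upper bound. For the lower bound write $\nu=\nu_k$.

Suppose first that $\nu\le1/2$. As in [13, 26], we compare the iterate with
$$
(\bar x,\bar y,\bar s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*),
$$
which has the same residuals. By (11),

$$
(1-\nu)G\le\bar x^Ts^k+\bar s^Tx^k\le n\mu_k+\bar x^T\bar s=n\mu_k+\nu^2n\mu_0+\nu(1-\nu)\Lambda\mu_0 .
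$$

Dividing by $1-\nu$ and using (8) gives $G\le2n\mu_k+\beta(n+\Lambda)\mu_k$. Hence $\Phi_k\ge-F\mu_k$.

Now suppose that $\nu>1/2$. Lemmas 2.1 and 3.1, together with $\mu_j\le\mu_0$, give
$$
\Phi_{j+1}\ge(1-\alpha_j)\Phi_j-\alpha_j\frac{n\mu_0}{2\gamma}\qquad\text{for all } j.
$$
Since $\Phi_0\ge-\Lambda\mu_0$, induction yields $\Phi_k\ge-(\Lambda+n/(2\gamma))\mu_0$. By (8), $\mu_0\le2\beta\mu_k$, and the claim follows. □

**Theorem 3.3.** *Suppose that the linear program has an optimal solution, and let $T=\log(1/\epsilon)$. If the $K$-th iterate of the IIPF algorithm satisfies $\mu_K\ge\epsilon\mu_0$, then*

$$
K\le\frac1\delta\left[2\Lambda+\Big(4\beta\Lambda+\frac{(4\beta+500)\,n}{\gamma}\Big)T\right].\tag{12}
$$

*In particular, for fixed $\gamma,\beta,\delta$, for $\epsilon\le1/2$, and for the starting point (3), the algorithm stops after $O(n\log(1/\epsilon))$ iterations. Its residuals are then at most $\beta\epsilon$ times the initial ones.*

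*Proof.* Put $f_k=\Phi_k/\mu_k$ and $\ell_k=\log(\mu_k/\mu_{k+1})$. By (7), $\alpha_k\le100\,\ell_k$. By Lemma 3.2,

$$
\frac{\Phi_{k+1}}{\mu_k}=f_{k+1}-\Big(1-\frac{\mu_{k+1}}{\mu_k}\Big)f_{k+1}\le f_{k+1}+F\ell_k .
$$

Apply Lemmas 2.2, 2.1 and 3.1 in this order, and then use $f_k\le n$:

$$
\begin{aligned}
\delta(1-\alpha_k)&\le\alpha_k(1-\alpha_k)E_k\\
&\le\frac{2n}{\gamma}\alpha_k-2\alpha_k(1-\alpha_k)\frac{(\Delta x^k)^T\Delta s^k}{\mu_k}\\
&\le\frac{2n}{\gamma}\alpha_k+2\Big(\frac{\Phi_{k+1}}{\mu_k}-(1-\alpha_k)f_k\Big)\\
&\le\frac{4n}{\gamma}\alpha_k+2(f_{k+1}-f_k)+2F\ell_k .
\end{aligned}
$$

It follows that
$$
\delta\le2(f_{k+1}-f_k)+(2F+500n/\gamma)\,\ell_k .
$$
Sum over $k=0,\dots,K-1$. We have $f_K-f_0\le n-(n-\Lambda)=\Lambda$ and $\sum_k\ell_k\le T$, which gives (12). The last statement follows from (8). □

The proof applies to any acceptable steps with $\alpha_k\ge\min\{1,\delta/E_k\}$. It also shows that (3) can be weakened: it suffices that $\zeta$ be at least the average entry of $x^*+s^*$.

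### 3.1 The starting point

The bound (12) is linear in $\Lambda$. The next example shows that no sublinear dependence on $\Lambda$ holds in general. In particular, the constant in [2, Theorem 4.7], which is stated for a general starting point, must depend on that point.

**Proposition 3.4.** *Let $b\ge8$. Apply the algorithm with exact directions to $\min\{0\cdot x: x=b,\ x\ge0\}$ from $x^0=s^0=1$, so that $n=1$ and $\Lambda=b$. Then $\mu_k\ge\mu_0/(2\beta)$ for all $k\le\Lambda/16$.*

*Proof.* The sequence $x^k$ is nondecreasing. While $x^k\le4$, we have $u:=\Delta x/x=b/x-1\ge b/8\ge1$, and

$$
\mu(\alpha)/\mu=(1+\alpha u)\big(1-\alpha(u+1-\sigma)\big)=1-\alpha(1-\sigma)-\alpha^2u(u+1-\sigma).
$$

Positivity forces $\alpha u<1$, so $x^1<2$. Condition (7) and the second part of (5) hold at every positive point of the step. As $s(\alpha)$ tends to zero, (6) fails. Hence the largest acceptable step makes (6) an equality.

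For $k\ge1$ and $x^k\le4$, condition (6) therefore reads $\mu(\alpha)\ge(1-\alpha)\mu$. This gives $\alpha u\le\sigma/u\le8/b$, so $x^{k+1}-x^k\le32/b$. Thus $x^k\le4$ for $k\le b/16$. For these $k$ we have $\nu_k=(b-x^k)/(b-1)\ge1/2$, and (8) finishes the proof. □

### 3.2 Quadratic and semidefinite problems

Property (11) also holds for the optimality equations of a convex quadratic program. It is the defining property of the monotone horizontal linear complementarity problems studied in [26]. For these problems the first two rows of (1) are replaced by the Newton equations of their linear constraints.

For a semidefinite program, $X$ and $S$ are positive definite matrices of order $n$, and inner products are traces. The Nesterov–Todd scaling [17] gives a nonsingular matrix $P$ with $P^{-1}XP^{-T}=P^TSP=V$. Put
$$
\Delta\hat X=P^{-1}\Delta XP^{-T},\qquad \Delta\hat S=P^T\Delta SP,\qquad U\circ V=\tfrac12(UV+VU).
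$$
The last row of (1) becomes
$$
V\circ(\Delta\hat X+\Delta\hat S)=\sigma\mu I-V^2+R,
$$
where $R$ is symmetric with spectral norm at most $\eta\mu$. Condition (5) requires $X(\alpha)$ and $S(\alpha)$ to be positive definite with $\lambda_{\min}(X(\alpha)S(\alpha))\ge\gamma\mu(\alpha)$.

**Theorem 3.5.** *With these definitions, (12) holds for every solvable convex quadratic program or monotone horizontal linear complementarity problem. It also holds for every semidefinite program which has an optimal primal-dual pair with zero duality gap.*

*Proof.* In the first two cases the proofs above apply unchanged. In the semidefinite case put $E=(\|\Delta\hat X\|_F^2+\|\Delta\hat S\|_F^2)/\mu$. Property (11) holds, and positive semidefinite matrices have nonnegative inner products. So only Lemmas 2.1 and 2.2 need to be checked.

We have $\Delta\hat X+\Delta\hat S=U-V$, where $V\circ U=\sigma\mu I+R$. The map $U\mapsto V\circ U$ is self-adjoint with eigenvalues at least $\sqrt{\gamma\mu}$, so $\|U\|_F^2\le n\mu/\gamma$. Also $\operatorname{tr}(UV)=\operatorname{tr}(\sigma\mu I+R)\ge0$ and $\|V\|_F^2=n\mu$. This proves the analogue of (10), and hence Lemma 2.1.

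For Lemma 2.2 we argue as in [16]. The scaled matrices satisfy
$$
\hat X(\alpha)\circ\hat S(\alpha)=(1-\alpha)V^2+\alpha(\sigma\mu I+R)+\alpha^2\Delta\hat X\circ\Delta\hat S .
$$
The three estimates in the proof of Lemma 2.2 hold with the least eigenvalue of this matrix in place of $x_i(\alpha)s_i(\alpha)$. A matrix with positive definite symmetric part is nonsingular, so $\hat X(\alpha)$ and $\hat S(\alpha)$ stay positive definite. Finally, $X(\alpha)S(\alpha)$ is similar to $\hat X(\alpha)\hat S(\alpha)$, whose eigenvalues are at least the least eigenvalue of its symmetric part. □

## 4 A lower bound on the number of iterations

The lower bound holds for a class of methods which includes the IIPF algorithm.

**Definition.** Let $\gamma,\delta\in(0,1)$. A sequence of iterates with $(x^k,s^k)>0$ is *admissible* if it is generated by steps $\alpha_k\in(0,1]$ along solutions of (1), and for all $k$ and $i$,

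$$
w_i^k\ge\gamma,\qquad \delta\le\tau_i^k\le1,\qquad \mu_{k+1}\le(1-\delta\alpha_k)\mu_k .
$$

Every sequence of acceptable IIPF steps is admissible. So is every run of the feasible long-step method [22, Algorithm LPF] with $\sigma_k\in[\delta,1-\delta]$. The choices of $\sigma_k$, $r^k$ and $\alpha_k$ may depend on the problem in any way.

Lemma 4.1 shows that oscillations of a single variable cost many iterations. Lemmas 4.2 and 4.3 describe a linear program with an oscillating variable. Lemma 4.4 shows that admissible sequences cannot avoid the oscillations, and Theorem 4.5 counts them.

**Lemma 4.1.** *Consider an admissible sequence with $x_i^0s_i^0=\mu_0$ and $\mu_K\ge\mu_0\exp(-T)$, where $T\ge1$. Let*
$$
V=\sum_{k<K}\big|\log(x_i^{k+1}/x_i^k)\big| .
$$
*If $V\ge6T/(\gamma\delta)$, then $K\ge\gamma\delta V^2/(12T)$.*

*Proof.* At iteration $k$ put $u=\Delta x_i/x_i$, $v=\Delta s_i/s_i$ and $l_k=\log(1+\alpha_ku)$. By (1), $u+v=\tau_i/w_i-1\le1/\gamma$. Let $\psi(l)=\exp(l)-1-l$. Then $l_k=\alpha_ku-\psi(l_k)$ and $\log(1+\alpha_kv)\le\alpha_kv$, so

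$$
\log\frac{x_i^{k+1}s_i^{k+1}}{x_i^ks_i^k}\le\frac{\alpha_k}{\gamma}-\psi(l_k).
$$

Admissibility gives $\sum_{k<K}\alpha_k\le T/\delta$ and $x_i^Ks_i^K\ge\gamma\mu_0\exp(-T)$. Summation yields

$$
\sum_{k<K}\psi(l_k)\le\frac{T}{\gamma\delta}+T+\log\frac1\gamma\le U:=\frac{3T}{\gamma\delta}.
$$

For $z\ge0$ we have $\exp(-z)\ge(2-z)/(2+z)$. Hence $\psi(l)\ge\psi(-|l|)\ge l^2/(2+|l|)$. The Cauchy–Schwarz inequality now gives $V^2\le U(2K+V)$. Since $V\ge2U$, we obtain $K\ge V^2/(4U)$. □

### 4.1 The linear program

Set
$$
W=\frac{64}{\gamma\delta},\qquad \rho=\frac{\delta}{1000},\qquad N=\big\lfloor\rho\sqrt{n/W}\big\rfloor .
$$
For sufficiently large $n$ we have

$$
WN^2/n\le\rho^2,\qquad 1/N\le\rho^2,\qquad N\ge192/(\gamma\delta),\qquad n>11N.\tag{13}
$$

Let $J$ be an integer with $1\le J\le N$. We describe the problem in its dual form. It has $m=J+4$ variables,
$$
y=(p_0,a_1,\dots,a_J,h,z_0,z_1).
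$$
Put $q_0=1$ and $d_j=2^{J-j}$, and define affine functions of $y$ by

$$
p_j=\exp(d_j)\,a_j,\qquad q_j=\exp(-d_j)\,(p_{j-1}+q_{j-1}-a_j),\qquad j=1,\dots,J.
$$

Write $[i]\in\{0,1\}$ for the parity of $i$. The problem is to minimize $p_0$ subject to

$$a_j\le p_{j-1},\quad a_j\le q_{j-1}\qquad(j=1,\dots,J),\tag{14a}$$

$$p_J\le\exp(4)\,q_J,\quad q_J\le\exp(4)\,p_J,\tag{14b}$$

$$h+z_{[i]}\le\tfrac12\big(\exp(i/N)\,p_J+\exp(-i/N)\,q_J\big)\qquad(i=-2N,\dots,2N),\tag{14c}$$

$$z_0\ge0,\quad z_1\ge0,\tag{14d}$$

$$h\ge0.\tag{14e}$$

There are at most $11N$ constraints in (14a)–(14d). Constraint (14e) is repeated until the total is $n$.

Constraints (14a) are a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [4]; see also [9]. Repeated constraints are used to steer the central path in [6], and a recursion which doubles the number of turns is used in [3]. Here the copies of (14e) push the path against the polygon (14c), and the folds send it back and forth along the polygon. The multipliers of (14d) record the parity of the current edge.

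Denote these two multipliers by $\xi_0$ and $\xi_1$. They are components of $x$. The equations of $Ax=b$ belonging to $z_0$, $z_1$ and $h$ say that:

- $\xi_0$ is the sum of the multipliers of (14c) with even $i$;
- $\xi_1$ is the sum of those with odd $i$;
- $\xi:=\xi_0+\xi_1$ is the sum of the multipliers of (14e).

Constraints (14b) imply $p_J,q_J\ge0$. By backward induction, (14a) then implies $a_j,p_{j-1},q_{j-1}\ge0$ for all $j$. At a strictly feasible point all these numbers are positive. Whenever they are positive, write

$$
p_j=g_j\exp(-\lambda_j),\qquad q_j=g_j\exp(\lambda_j),\qquad g_j>0.
$$

Then $p_0=g_0^2$ and $\lambda_0=-\log g_0$. Condition (14b) says that $|\lambda_J|\le2$, and the right side of (14c) is $g_J\cosh(\lambda_J-i/N)$.

By (14a), $a_j$ is at most the smaller of $p_{j-1}$ and $q_{j-1}$. The number $p_{j-1}+q_{j-1}-a_j$ is at least the larger one, and the sum of the pair is unchanged. Therefore

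$$
\theta_j:=\lambda_j+d_j-|\lambda_{j-1}|\ge0,\qquad g_j\cosh(\lambda_j+d_j)=g_{j-1}\cosh\lambda_{j-1}.\tag{15}
$$

Let $\varphi=\varphi_J\circ\dots\circ\varphi_1$, where $\varphi_j(\lambda)=|\lambda|-d_j$. This function is 1-Lipschitz on $\mathbb R$. On $[-2^J,2^J]$ it takes the values $1$ and $-1$ alternately at the even integers, and it is linear between them.

For $|t|\le2^J$, let $y[t]$ be the point with

$$
p_0=\exp(-2t),\qquad a_j=\min\{p_{j-1},q_{j-1}\},\qquad h=\exp(-t),\qquad z_0=z_1=0 .
$$

At this point $\theta_j=0$, $g_J=\exp(-t)$ and $\lambda_J=\varphi(t)$, so it is feasible.

A strictly feasible point is obtained with $p_0=1$, $h=1/2$, $z_0=z_1=1/4$, and each $a_j$ slightly below $\min\{p_{j-1},q_{j-1}\}$. Moreover $p_0\ge0$ on the feasible set, and an upper bound on $p_0$ bounds all variables. Hence $A$ has full row rank, optimal solutions exist, and so does the central path.

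For a strictly feasible primal-dual pair define
$$
t=\tfrac12\log\frac{2}{n\mu}.
$$
We call the pair *regular* if $|t|\le2^J$ and $x_is_i\le W\mu$ for all $i$. For a regular pair, the copies of (14e) contribute

$$
\xi h\ge(n-11NW)\,\mu\ge n\mu/2\tag{16}
$$

to the complementarity gap.

**Lemma 4.2.** *Every regular pair satisfies $|\lambda_J-\varphi(t)|\le14\rho$.*

*Proof.* For $u,v\ge0$ we have $\cosh(u+v)\ge\cosh u\cosh v$. So (15) gives $g_{j-1}/g_j\ge\cosh\theta_j$. Also $\lambda_j=\varphi_j(\lambda_{j-1})+\theta_j$. Therefore

$$
\frac{g_0}{g_J}\ge1+\frac12\sum_j\theta_j^2,\qquad |\lambda_J-\varphi(\lambda_0)|\le\sum_j\theta_j.\tag{17}
$$

The constraint (14c) with $i/N$ nearest to $\lambda_J$ gives $h\le g_J\cosh(1/(2N))$. Together with (16) and (13), this yields

$$
\xi\ge(1-\epsilon')\frac{n\mu}{g_J},\qquad \epsilon':=\frac{11NW}{n}+\frac1{N^2}\le\frac{12\rho^2}{N}.
$$

Put $\bar g=\exp(-t)$, so that $n\mu=2\bar g^2$. Let $s'$ be the slack vector of $y[t]$. Since $x$ is feasible, the difference of the objective values of $y[t]$ and $y$ is

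$$
\bar g^2-g_0^2=x^Ts'-x^Ts\ge\xi\bar g-2\bar g^2 .
$$

With $\chi=g_0/\bar g$ and $\Gamma=(1-\epsilon')g_0/g_J$, the last two displays give

$$
\chi^2+2\Gamma/\chi\le3.\tag{18}
$$

By the arithmetic–geometric mean inequality, the left side is at least $3\Gamma^{2/3}$. Thus $\Gamma\le1$, and $g_0/g_J\le1+2\epsilon'$. From (17) we get $\sum_j\theta_j^2\le4\epsilon'$. Since $J\le N$,
$$
\sum_j\theta_j\le2\sqrt{J\epsilon'}\le7\rho .
$$

We also have $\Gamma\ge1-\epsilon'$. Multiplying (18) by $\chi$ therefore gives $(\chi-1)^2(\chi+2)\le2\epsilon'$. Hence $|\chi-1|\le\sqrt{\epsilon'}$, and $|\lambda_0-t|=|\log\chi|\le7\rho$. The claim follows from (17) and the Lipschitz property of $\varphi$. □

**Lemma 4.3.** *Suppose that a regular pair has $\lambda_J=l/N$ for an integer $l$. Then $\xi_0/\xi_1\ge3$ if $l$ is even, and $\xi_0/\xi_1\le1/3$ if $l$ is odd.*

*Proof.* Let $o=1-[l]$. Assume, for a contradiction, that $\xi_o>\xi/4$. Since $\xi_oz_o\le W\mu$, (16) and (13) give

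$$
z_o\le\frac{4W\mu}{\xi}\le\frac{8Wh}{n}\le\frac{h}{4N^2}.
$$

Constraint (14c) with $i=l$ shows that $g_J>h$. For $[i]=o$, the slack of constraint $i$ in (14c) is therefore

$$
g_J\cosh\frac{i-l}{N}-h-z_o\ge\frac{h(i-l)^2}{2N^2}-z_o\ge\frac{h(i-l)^2}{4N^2}.
$$

Its multiplier is at most $4WN^2\mu/(h(i-l)^2)$. The sum of $j^{-2}$ over all odd integers $j$ is $\pi^2/4$. Using (16) again,

$$
\xi_o\le\frac{10WN^2\mu}{h}\le\frac{20WN^2}{n}\,\xi\le20\rho^2\xi<\frac{\xi}{4},
$$

which is a contradiction. □

### 4.2 The iterates on this linear program

Let $24\le T\le2^N$ and $J=\lceil\log_2T\rceil$. Let $(\hat x,\hat s)$ be the central point with $\mu=2/n$, at which $t=0$. Consider an admissible sequence with

$$
(x^0,s^0)=\omega(\hat x,\hat s),\qquad 1\le\omega\le\exp(T/4),
$$

and arbitrary $y^0$. Suppose that $K$ is the first index with $\mu_K<\mu_0\exp(-T)$.

Put $\omega_k=1+\nu_k(\omega-1)$, where $\nu_k=\prod_{j<k}(1-\alpha_j)$. By (1),
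$$
Ax^k=\omega_kb,\qquad s^k\in\omega_kc+\operatorname{range}A^T .
$$
Hence the *normalized* pair $(x^k,s^k)/\omega_k$ is strictly feasible. The same holds along a step, with divisor $\omega_k(1-\alpha\kappa)$, where $\kappa=1-1/\omega_k\in[0,1)$.

The normalized pairs form a continuous path. Normalization changes neither the numbers $w_i$ nor the ratio $\xi_0/\xi_1$. From now on $t$ and $\lambda_J$ refer to the normalized pair. At the iterates,
$$
t_k=\tfrac12\log(\mu_0/\mu_k)+\log(\omega_k/\omega).
$$
Since $1\le\omega_k\le\omega$, it follows that

$$
|t_k|\le T/2\quad(k<K),\qquad t_K\ge T/4.\tag{19}
$$

The wide neighbourhood allows $w_i$ to be of order $n$, so regularity has to be proved.

**Lemma 4.4.** *Every normalized pair on the first $K$ steps is regular, and $|t_{k+1}-t_k|<\delta/8$ for $k<K$.*

*Proof.* We use induction on $k$, starting from $w_i^0=1$. Assume that $w_i\le W$ for all $i$ at an iterate $k<K$.

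We have $\Delta x+\kappa x\in\ker A$ and $\Delta s+\kappa s\in\operatorname{range}A^T$. Their orthogonality and $s^T\Delta x+x^T\Delta s=n\mu(\bar\tau-1)$ give $\Delta x^T\Delta s=n\mu\kappa(1-\bar\tau-\kappa)$. By (9),

$$
\mu(\alpha)=\mu PQ,\qquad P=1-\alpha\kappa>0,\qquad Q=1-\alpha(1-\bar\tau-\kappa)>0 .
$$

Normalization divides $\mu(\alpha)$ by $\omega_k^2P^2$, so $t(\alpha)-t_k=\frac12\log(P/Q)$. Let $d(\alpha)=|t(\alpha)-t_k|$. Since $P+Q=2-\alpha+\alpha\bar\tau\in[1,2]$,

$$
\cosh d(\alpha)=\frac{P+Q}{2\sqrt{PQ}},\qquad \tanh d(\alpha)=\frac{|P-Q|}{P+Q}\le2\alpha .
$$

The positive numbers $x_i(\alpha)/x_i$ and $s_i(\alpha)/s_i$ have sum $2-\alpha+\alpha\tau_i/w_i$. By the arithmetic–geometric mean inequality,

$$
\sqrt{w_i(\alpha)}\le\sqrt{w_i}\;\cosh d(\alpha)\;\frac{2-\alpha+\alpha\tau_i/w_i}{2-\alpha+\alpha\bar\tau}.\tag{20}
$$

Suppose that $\alpha\le\alpha_k$ and $d=d(\alpha)\le\delta/8$. Then $\cosh d\le\exp(d\tanh d)\le\exp(\alpha\delta/4)$. If $w_i\ge2/\delta$, the fraction in (20) is at most $1-\alpha\delta/4$, so $w_i(\alpha)\le w_i\le W$. If $\gamma\le w_i<2/\delta$, then

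$$
\sqrt{w_i(\alpha)}\le2\Big(2\sqrt{w_i}+\frac1{\sqrt{w_i}}\Big)\le\frac{8}{\sqrt{\gamma\delta}}=\sqrt W .
$$

Moreover $|t(\alpha)|\le T/2+1\le2^J$ by (19). Thus the normalized pair is regular as long as $d(\alpha)\le\delta/8$.

It remains to show that $d(\alpha)$ does not reach $\delta/8$ on $[0,\alpha_k]$. Suppose that it does, and consider the step up to the first such point. On this part $t$ covers an interval of length $\delta/8$, so $\varphi(t)$ covers an interval of length at least $\delta/16$. By Lemma 4.2, $\lambda_J$ covers an interval of length at least
$$
\delta/16-28\rho\ge\delta/32\ge3/N .
$$
By continuity, $\lambda_J$ passes in order through three consecutive multiples of $1/N$. By Lemma 4.3, $\xi_0/\xi_1$ is then not monotone on the step. This is impossible, because it is a ratio of two positive affine functions of $\alpha$. □

**Theorem 4.5.** *For every $\gamma,\delta\in(0,1)$ there are positive constants $c_1,c_2,n_0$ with the following property. Let $n\ge n_0$, $24\le T\le2^{c_1\sqrt n}$ and $\zeta_0=\sqrt{2/n}$. There is a linear program with real data, $n$ variables and $\lceil\log_2T\rceil+4$ equations such that:*

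*(a) The pair $x=s=\zeta_0e$ is feasible, and every optimal solution satisfies $e^T(x^*+s^*)=n\zeta_0$.*

*(b) For every $\omega\in[1,\exp(T/4)]$, every admissible sequence starting at $x^0=s^0=\omega\zeta_0e$ needs at least $c_2nT$ iterations to reach $\mu<\mu_0\exp(-T)$.*

*Proof.* Take $c_1=\rho/(2\sqrt W)$. Choose $n_0$ so that (13) holds and $N\ge c_1\sqrt n$ for $n\ge n_0$.

Use problem (14) with its $i$-th constraint multiplied by $\sqrt{\hat x_i/\hat s_i}$. This scaling takes the central point to $x=s=\zeta_0e$. It preserves the products $x_is_i$, the relative changes of the variables, and admissibility. Part (a) follows from $(\zeta_0e-x^*)^T(\zeta_0e-s^*)=0$. For (b) we may work with the unscaled problem.

By (19) and Lemma 4.4, $t$ moves continuously from $0$ to at least $T/4-1$ during the first $K-1$ steps. It therefore crosses, one after another, at least $T/16$ intervals between consecutive even integers.

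During each crossing, Lemma 4.2 shows that $\lambda_J$ moves from one side of $[-1/2,1/2]$ to the other. So it passes in order through at least $N$ consecutive multiples of $1/N$. By Lemma 4.3, the variation of $\log(\xi_0/\xi_1)$ during the crossing is at least $(N-1)\log9\ge N$.

The function $\log(\xi_0/\xi_1)$ is monotone on each step. Hence

$$
\sum_{k<K-1}\left(\Big|\log\frac{\xi_0^{k+1}}{\xi_0^k}\Big|+\Big|\log\frac{\xi_1^{k+1}}{\xi_1^k}\Big|\right)\ge\frac{NT}{16},
$$

where $\xi_0^k$ and $\xi_1^k$ are components of the actual iterate $x^k$. One of these two components has variation $V\ge NT/32$, which is at least $6T/(\gamma\delta)$ by (13). Lemma 4.1, applied to the first $K-1$ steps, gives

$$
K-1\ge\frac{\gamma\delta}{12T}\Big(\frac{NT}{32}\Big)^2\ge\frac{\gamma\delta c_1^2}{12288}\,nT .\qquad\square
$$

**Corollary 4.6.** *Fix $\gamma,\beta,\delta$. Let $n$ be sufficiently large and $4\log n\le\log(1/\epsilon)\le2^{c_1\sqrt n}$. The worst-case number of iterations is $\Theta(n\log(1/\epsilon))$ for each of the following:*

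1. *the IIPF algorithm on solvable linear programs with the starting point (3);*
2. *the same algorithm with exact directions, that is, Algorithm IPF;*
3. *the feasible long-step method with $\sigma_k\in[\delta,1-\delta]$, started on the central path.*

*Proof.* The upper bounds are Theorem 3.3 in the first two cases and the classical bound [22, Chapter 5] in the third.

For the first two lower bounds take $\omega=n$ in Theorem 4.5. By part (a), this starting point satisfies (3). The algorithm cannot stop earlier at an optimal limit point, since it would then have acceptable steps with arbitrarily small $\mu(\alpha)$, contrary to part (b). For the third lower bound take $\omega=1$. □

## 5 Conclusions

With the standard starting point and fixed parameter ranges, the IIPF algorithm solves a solvable linear program to relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations. This improves the known bound by a factor $n$, with no change to the method or to the stopping test of the linear solver. The bound is attained for large $n$ and $4\log n\le\log(1/\epsilon)\le2^{c_1\sqrt n}$, even with exact directions and a feasible start. In this range, solving the Newton systems more accurately than (2) and (4) require cannot improve the order of the worst case.

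The lower bound is asymptotic, and its constant is small. It assumes a common primal and dual step length, a fixed neighbourhood, and centering parameters bounded away from $0$ and $1$. It does not cover corrector steps. We also leave open whether the factor $\Lambda$ in (12) must multiply $\log(1/\epsilon)$ or can be made purely additive.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM Journal on Optimization, 16 (2005), pp. 400–417.

[2] G. Al-Jeiroudi and J. Gondzio, *Convergence analysis of inexact infeasible interior point method for linear optimization*, Technical Report MS-2007-003, University of Edinburgh, 2007.

[3] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

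[4] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001), pp. 193–205.

[5] A. Chowdhury, P. London, H. Avron, and P. Drineas, *Speeding up linear programming using randomized linear algebra*, arXiv:2003.08072, 2020.

[6] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, 113 (2008), pp. 1–14.

[7] J. Gondzio, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming*, SIAM Journal on Optimization, 23 (2013), pp. 1510–1527.

[8] E. Iida and M. Yamashita, *An inexact infeasible arc-search interior-point method for linear optimization problems*, preprint, 2024.

[9] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, in Integer Programming and Combinatorial Optimization, Springer, 2011.

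[10] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Mathematical Programming, 61 (1993), pp. 263–280.

[11] M. Kojima, S. Mizuno, and A. Yoshise, *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming, N. Megiddo, ed., Springer, 1989, pp. 29–47.

[12] J. Korzak, *Convergence analysis of inexact infeasible-interior-point algorithms for solving linear programming problems*, SIAM Journal on Optimization, 11 (2000), pp. 133–148.

[13] S. Mizuno, *Polynomiality of infeasible-interior-point algorithms for linear programming*, Mathematical Programming, 67 (1994), pp. 109–119.

[14] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[15] R. D. C. Monteiro and J. W. O'Neal, *Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers*, Technical report, Georgia Institute of Technology, 2003.

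[16] R. D. C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Mathematical Programming, 81 (1998), pp. 281–299.

[17] Yu. E. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Mathematics of Operations Research, 22 (1997), pp. 1–42.

[18] F. A. Potra, *An infeasible-interior-point predictor-corrector algorithm for linear programming*, SIAM Journal on Optimization, 6 (1996), pp. 19–32.

[19] B. K. Rangarajan, *Polynomial convergence of infeasible-interior-point methods over symmetric cones*, SIAM Journal on Optimization, 16 (2006), pp. 1211–1229.

[20] C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM Journal on Optimization, 16 (2006), pp. 1110–1136.

[21] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996), pp. 233–252.

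[22] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[23] Y. Yang, *ArcLP: A Matlab implementation of an $O(\sqrt nL)$ arc-search infeasible interior-point algorithm for linear programming*, arXiv:2607.29673, 2026.

[24] Y. Yang and M. Yamashita, *An arc-search $O(nL)$ infeasible-interior-point algorithm for linear programming*, Optimization Letters, 12 (2018), pp. 781–798.

[25] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Mathematics of Operations Research, 19 (1994), pp. 53–67.

[26] Y. Zhang, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM Journal on Optimization, 4 (1994), pp. 208–227.
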